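\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bbm,cite,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\allowdisplaybreaks

\begin{document}

\title{Minimax Regret Against Expert Sequences with an Unknown Number of Switches under Partial Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider prediction with $M$ experts when the losses are revealed at random, with probabilities that depend on the selected expert and may change in every round. Gokcesu and Gokcesu obtained the regret bound $O(D(MW)^{1/3}T^{2/3})$ for this problem, where $D$ is the unknown loss range and $W$ is a bound on the complexity of the competing expert sequence that must be given in advance. We construct one algorithm whose expected regret against any concatenation of $K$ such sequences is $O(D(MWK)^{1/3}T^{2/3})$, simultaneously for all $K$ and $T$, when the adversary is oblivious. This is minimax optimal up to a constant factor even among algorithms that know $K$. In particular, our regret against sequences with fewer than $K$ switches is $O(D(KM\log M)^{1/3}T^{2/3})$ for every $K$, with no logarithmic factor in $T$. The algorithm needs neither the horizon, the loss range nor the observation probabilities, and it is translation and scale invariant. We also show that such adaptation is impossible for arbitrary nested competition classes.
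\end{abstract}

\section{Introduction}\label{sec:intro}

In online learning \cite{cesabook}, a decision maker repeatedly selects one of $M$ experts and incurs its loss. In many applications only some of the losses are revealed, and the selection determines which ones. Examples are the multi-armed bandit problem \cite{auer}, label efficient prediction \cite{label} and learning with deterministic or stochastic feedback graphs \cite{alon,chen,esposito}. If a selection need not reveal its own loss, the learner may have to select poor experts to learn about good ones. Its regret against the best fixed expert in $T$ rounds is then of order $T^{2/3}$ in general \cite{alon}.

A fixed expert is a weak benchmark in a changing environment, so it is natural to compete against sequences of experts. Gokcesu and Gokcesu \cite{source} do this for arbitrary time-varying observation probabilities. Against sequences of complexity at most $W$, they obtain the expected regret bound
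\begin{align}
O\big(D(MW)^{1/3}T^{2/3}\big).\label{eq:old}
\end{align}
Like the algorithms of \cite{cesa2007} for full feedback and \cite{hadiji} for bandits, theirs does not know the loss range $D$. It does use $W$, to set both its learning rate and its exploration rate. For sequences with fewer than $K$ switches, $W$ has order $K\log(MT/K)$. Thus $K$ must be chosen before the game, although the best value of $K$ is known only in hindsight.

The main obstacle to removing this requirement is the exploration rate. Ignoring $M$, an algorithm tuned for $K$ explores in about $K^{1/3}T^{2/3}$ rounds. The cost of these rounds already exceeds the regret that is allowed against a fixed expert. Hence, we cannot simply run and mix algorithms tuned for all values of $K$.

The corresponding question has been studied extensively for bandits. Adaptation to an unknown number of changes is possible for stochastic losses \cite{ago,weiluo}, whereas Marinov and Zimmert \cite{marinov} showed that it is impossible against an adaptive adversary. For an oblivious adversary, after a partial result of Qian and Wei \cite{qian}, Zhang \cite{zhang} recently obtained $O(\sqrt{KMT}\log^4T)$ regret for all $K$ at once. That algorithm uses the loss of every selected expert, as well as a known range and horizon, so it does not apply to the feedback model of \cite{source}. To our knowledge, no algorithm was known to attain the order $K^{1/3}T^{2/3}$ for all $K$ in this model or on weakly observable graphs, even up to logarithmic factors.

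In this work, we attain it with no loss in order. Against any concatenation of $K$ sequences of complexity at most $W$, our algorithm has expected regret
\begin{align}
O\big(D(MWK)^{1/3}T^{2/3}\big)\quad\text{for all $K$ and $T$}\label{eq:new}
\end{align}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:general}). The case $K=1$ is \eqref{eq:old}. For switching experts we may take $W$ of order $\log M$, which removes both the knowledge of $K$ and the logarithm of $T$. The factor $M$ can be replaced by a covering parameter of the feedback. We prove that \eqref{eq:new} is optimal for every $K$ (Theorem~\ref{thm:lower}), and that adaptation to arbitrary nested classes can cost a power of $T$ (Theorem~\ref{thm:nested}).

The closest work to ours is \cite{zhang}. From it we take the principle that a measured improvement over a reference learner can pay for faster learning. Random tests on several time scales appear earlier in \cite{ago,weiluo}. In \cite{zhang}, the improvements trigger restarts of one main learner at doubled rates. We instead stack layers that each do almost no harm to their input, an arrangement used under full feedback in \cite{kapralov}. Each layer explores at its full rate with a probability that is exponential in its own savings. This rule and its analysis (Lemmas~\ref{lem:safe} and~\ref{lem:track}) are the main new ingredients. They make the costs of the layers geometrically summable, which is why no logarithmic factor appears.

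\section{Problem Description}\label{sec:problem}

There are $M\geq2$ experts. At round $t$ we select an expert $i_t$ and incur the loss $l_{t,i_t}$. All losses lie in an unknown interval $[B,A]$ of length $D\triangleq A-B$. After the selection, the losses of a random set of experts are revealed. Given $i_t=m'$, this set is independent of the past and contains $m$ with probability $\mathcal P_t(m,m')$. Its law is otherwise arbitrary. The adversary is oblivious, i.e., the losses and these laws are fixed before the game.

We are given a number $\delta\geq1$ and, at each round, a deterministic exploration distribution $\mu_t$ such that
\begin{align}
o_{t,m}\triangleq\sum_{m'}\mathcal P_t(m,m')\mu_{t,m'}\geq\frac1\delta,\quad\forall m.\label{eq:cover}
\end{align}
We assume that $o_{t,m}$ is available whenever $l_{t,m}$ is revealed.

\begin{example}\label{ex:source}
The model of \cite{source} assumes that
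\begin{align}
\sum_{m'}\mathcal P_t(m,m')=1,\quad\forall t,m.\label{eq:rows}
\end{align}
A uniform $\mu_t$ then gives $o_{t,m}=1/M$ exactly. Thus $\delta=M$, and we need no knowledge of $\mathcal P_t$.
\end{example}

\begin{example}
For a known feedback graph, we can take $\delta$ to be the value of an optimal fractional cover of the experts by out-neighborhoods. If one expert reveals all losses, then $\delta=1$.
\end{example}

A base class $\mathcal C=\{c^1,\ldots,c^N\}$ is a set of deterministic expert sequences, whose entries $c^i_t$ are available at the start of round $t$. We fix a number
\begin{align}
W\geq\max(1,\log N).
\end{align}
A competition is a deterministic expert sequence $S_T=[s_1,\ldots,s_T]$. We say that it \emph{has $K$ pieces} if $\{1,\ldots,T\}$ can be split into at most $K$ intervals, on each of which $S_T$ agrees with a member of $\mathcal C$. When $\mathcal C$ consists of the $M$ constant sequences, this means that $S_T$ has fewer than $K$ switches. The regret against $S_T$ is
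\begin{align}
R_{S_T}\triangleq\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align}
Our goal is to bound $\E[R_{S_T}]$ optimally without knowing $K$, $T$, $A$ or $B$. Since the losses are fixed in advance, $S_T$ may be the best competition with $K$ pieces in hindsight.

\section{The Framework}\label{sec:method}

Our algorithm is built from copies of one component, which we call a \emph{layer}. We first describe it for a game of known length $n$ with losses in $[0,1]$. Its parameters $L,\epsilon,\rho,\eta,\lambda,G,H$ are set in the next section.

At round $t$, a layer receives a \emph{baseline} distribution $x_t$ over the experts and returns a distribution $y_t$. It splits the game into $n/L$ blocks of $L$ rounds, and at the start of each block it declares the block \emph{active} or \emph{idle}. In each round it requests an exploration, written $\chi_t=1$, with probability
\begin{align}
\alpha=\begin{cases}\epsilon,&\text{in an active block},\\ \rho\epsilon,&\text{in an idle block}.\end{cases}
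\end{align}
On a request, the selection is drawn from $\mu_t$. The layer estimates the losses by
\begin{align}
\phi_{t,m}=\frac{\chi_t\one_{t,m}\,l_{t,m}}{\alpha\,o_{t,m}},\label{eq:phi}
\end{align}
where $\one_{t,m}$ indicates that $l_{t,m}$ is revealed.

In every block, the layer runs a new \emph{tracker} over $N+1$ advisers. Adviser $0$ proposes $x^0_t=x_t$. Adviser $i\geq1$ proposes $x^i_t=e_{c^i_t}$, where $e_m$ is the point mass at $m$. With $\nu=1/(N+1)$, the weights of the tracker lie in
\begin{align}
\mathcal W=\Big\{w\in\mathbb R^{N+1}: w_i\geq\nu,\ \sum_iw_i=2\Big\}
\end{align}
and are all equal to $2\nu$ at the start of the block. The tracker proposes
\begin{align}
p_t=\sum_{i=0}^N(w_{t,i}-\nu)x^i_t
\end{align}
and updates its weights by
\begin{align}
\tilde w_{t,i}&=w_{t,i}e^{-\eta\ip{x^i_t}{\phi_t}},\\
w_{t+1}&=\arg\min_{w\in\mathcal W}\mathcal D(w,\tilde w_t),
\end{align}
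where $\mathcal D(w,w')=\sum_i(w_i\log(w_i/w'_i)-w_i+w'_i)$. Explicitly, $w_{t+1,i}=\max(\nu,\theta\tilde w_{t,i})$, where $\theta$ makes the sum equal to $2$. This is the projection update of \cite{herbster} with shifted weights, as in \cite{buchbinder}. The estimated gain of the tracker over the baseline is
\begin{align}
g_t\triangleq\ip{x_t-p_t}{\phi_t}.
\end{align}

In an active block, the layer returns $y_t=p_t$. In an idle block, it returns
\begin{align}
y_t=x_t+(u_t-\rho)(p_t-x_t).\label{eq:gate}
\end{align}
The \emph{gate} $u_t$ equals $\rho$ at the start of the block, and $u_{t+1}$ is the point of $[\rho,1+\rho]$ nearest to $u_t(1+\lambda g_t)$. This is a clipped Prod update \cite{cesa2007}, biased towards the baseline as in \cite{evendar,sani}. Its purpose is to limit the gain that can be missed in one idle block.

The blocks are linked only through a \emph{fund} $F_b$, with $F_1=0$. Block $b$ is active, written $\xi_b=1$, with probability
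\begin{align}
\pi_b=\min\big(1,\rho e^{F_b/H}\big).\label{eq:pi}
\end{align}
An idle block leaves the fund unchanged. An active block earns an income $a_b$ and pays a fixed fee:
\begin{align}
a_b&=\min\Big(\Big(\sum_{t\in b}g_t\Big)^+,H\Big),\label{eq:income}\\
F_{b+1}&=(F_b+a_b-5G)^+,\label{eq:fund}
\end{align}
where $z^+=\max(z,0)$.

Finally, a \emph{stack} consists of layers $j=0,\ldots,J$. Layer $0$ receives the uniform distribution, and the output $y^j_t$ of layer $j$ is the baseline of layer $j+1$. If no layer makes a request, we draw $i_t$ from $y^J_t$ and ignore the feedback. Otherwise, we draw $i_t$ from $\mu_t$ and give the feedback only to the requesting layer with the smallest index. All other layers use $\phi_t=0$.

\section{Algorithm Design and Regret Bounds}\label{sec:regret}

We analyze one block, then one layer, then the stack. Afterwards, we remove the knowledge of the range and the horizon.

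\subsection{Preliminaries}

A layer is determined by a number $\rho\in(0,1]$ and a block length $L\geq8\delta W$ that divides $n$. We set
\begin{align}
\epsilon&=\Big(\frac{\delta W}{L}\Big)^{1/3},\qquad G=\epsilon L,\qquad \eta=\frac WG,\\
\lambda&=\frac\rho G,\qquad H=\frac G\rho\Big(7+\log\frac1\rho\Big).
\end{align}
These choices give
\begin{align}
\epsilon\leq\frac12,\quad\frac{L\delta}{\epsilon}=\frac{G^2}{W},\quad\frac{\delta}{G\epsilon}=\frac\epsilon W,\quad H\geq7G.\label{eq:ident}
\end{align}

Until Section~\ref{sec:stack}, we study a single layer whose requests are all served. Its baselines $x_t$ and losses $l_t\in[0,1]^M$ are fixed in advance, and $S_n$ is a competition with $K$ pieces. We use the following notation.
\begin{enumerate}
\item $\E_t$ is the expectation given everything that precedes the draw of $\chi_t$.
\item $v_t\triangleq\frac12\sum_iw_{t,i}\ip{x^i_t}{\phi_t}^2$.
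\item $K_b$ is the number of pieces of $S_n$ that meet block $b$.
\item $C_b\triangleq\sum_{t\in b}(\ip{y_t}{l_t}+\chi_t)$ is the cost of the layer.
\item $X_b\triangleq\sum_{t\in b}\ip{x_t}{l_t}$ is the loss of the baseline.
\item $U_b\triangleq\sum_{t\in b}l_{t,s_t}+3GK_b$ is the penalized loss of the competition.
\item $\Gamma_b\triangleq X_b-U_b$ is the gain available in block $b$.
\end{enumerate}

\begin{proposition}\label{prop:moments}
We have $\E_t\phi_t=l_t$. If the distributions $f_t,f'_t$ are determined before $\chi_t$ is drawn, then in a block with request rate $\alpha$,
\begin{align*}
\E\sum_{t\in b}\ip{f_t-f'_t}{\phi_t}^2\leq\frac{2G^2\epsilon}{\alpha},\qquad\eta\,\E\sum_{t\in b}v_t\leq\frac{G\epsilon}{\alpha}.
\end{align*}
\begin{proof}
Unbiasedness follows from \eqref{eq:phi}. The variable $\ip{f_t}{\phi_t}$ lies in $[0,\delta/\alpha]$ and has conditional mean at most $1$. Hence, its conditional second moment is at most $\delta/\alpha$. Since $(z-z')^2\leq z^2+z'^2$ for $z,z'\geq0$, the first sum has expectation at most $2L\delta/\alpha$. Since the weights sum to $2$, we have $\E_tv_t\leq\delta/\alpha$. Both claims now follow from \eqref{eq:ident} and $W\geq1$.
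\end{proof}
\end{proposition}

\subsection{Analysis of a Block}

We begin with a standard pathwise bound for the tracker. The shift by $\nu$ makes the price of a piece independent of $L$.

\begin{lemma}\label{lem:tracker}
In every block $b$, we have
\begin{align}
-\sum_{t\in b}g_t&\leq3G+\eta\sum_{t\in b}v_t,\label{eq:tr0}\\
\sum_{t\in b}\ip{p_t-e_{s_t}}{\phi_t}&\leq3GK_b+\eta\sum_{t\in b}v_t.\label{eq:tr1}
\end{align}
\begin{proof}
Fix an adviser $i$. Let $w\in\mathcal W$ have the entry $1+\nu$ at $i$ and $\nu$ elsewhere. The Pythagorean inequality for Bregman projections and $e^{-z}\leq1-z+z^2/2$ for $z\geq0$ give
\begin{align*}
\mathcal D(w,w_{t+1})&\leq\mathcal D(w,\tilde w_t)\\
&\leq\mathcal D(w,w_t)-\eta\ip{p_t-x^i_t}{\phi_t}+\eta^2v_t.
\end{align*}
For any $w'\in\mathcal W$, the linear terms of $\mathcal D(w,w')$ cancel, and only coordinate $i$ can have a positive logarithm. Therefore,
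\begin{align*}
0\leq\mathcal D(w,w')\leq(1+\nu)\log(N+2)\leq3W,
\end{align*}
where we used $\nu\leq1/2$ and $N+2\leq e^{2W}$. Summing over any interval $I$ in the block yields
\begin{align*}
\sum_{t\in I}\ip{p_t-x^i_t}{\phi_t}\leq3G+\eta\sum_{t\in I}v_t.
\end{align*}
The choice $i=0$ gives \eqref{eq:tr0}. Adding this inequality over the pieces of $S_n$ in the block gives \eqref{eq:tr1}.
\end{proof}
\end{lemma}

The tracker and the gate are restarted in every block. Thus, once we know whether a block is active, its outcome is independent of the earlier blocks. Let $\bar a_b\triangleq\E[a_b\mid\xi_b=1]$. The next lemma shows that, up to $O(G)$, the expected income is at most the real gain and at least the available gain capped at $H$.

\begin{lemma}\label{lem:active}
Given that block $b$ is active, we have
\begin{align}
\E[C_b-X_b+a_b]&\leq5G,\label{eq:a1}\\
\E[C_b-U_b]&\leq2G,\label{eq:a2}\\
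\min(\Gamma_b^+,H)&\leq\bar a_b+2G.\label{eq:a3}
\end{align}
\begin{proof}
Write $g=\sum_{t\in b}g_t$ and $V=\eta\sum_{t\in b}v_t$. Then $\E V\leq G$ by Proposition~\ref{prop:moments}, and the expected number of requests is $G$.

By unbiasedness, $\E[C_b-X_b]=G-\E g$. By \eqref{eq:tr0},
\begin{align*}
a_b\leq g^+=g+(-g)^+\leq g+3G+V.
\end{align*}
These two facts give \eqref{eq:a1}. Taking expectations in \eqref{eq:tr1} and adding the requests gives \eqref{eq:a2}.

For \eqref{eq:a3}, let $Z=\sum_{t\in b}\ip{x_t-e_{s_t}}{\phi_t-l_t}$. We can rewrite \eqref{eq:tr1} as $g\geq\Gamma_b+Z-V$. The terms of $Z$ are martingale differences, so $\E Z=0$ and $\E Z^2\leq2G^2$ by Proposition~\ref{prop:moments}. Hence, $\E(-Z)^+=\frac12\E|Z|\leq G$. The map $z\mapsto\min(z^+,H)$ is nondecreasing and $1$-Lipschitz, so
\begin{align*}
a_b\geq\min(\Gamma_b^+,H)-(-Z)^+-V.
\end{align*}
Taking expectations proves \eqref{eq:a3}.
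\end{proof}
\end{lemma}

An idle block loses very little to the baseline, and at most $H$ to the penalized competition.

\begin{lemma}\label{lem:idle}
Given that block $b$ is idle, we have
\begin{align}
\E[C_b-X_b]&\leq3\rho G,\label{eq:i1}\\
\E[C_b-U_b]&\leq H.\label{eq:i2}
\end{align}
\begin{proof}
We have $|g_t|\leq\delta/(\rho\epsilon)$, so $\lambda|g_t|\leq\epsilon/W\leq1/2$ by \eqref{eq:ident}. Proposition~\ref{prop:moments} gives $\lambda\,\E\sum_{t\in b}g_t^2\leq2G$. The expected number of requests is $\rho G$.

For $\beta\in[\rho,1+\rho]$, let $\Phi_\beta(u)=u-\beta-\beta\log(u/\beta)$. This convex function has its minimum, zero, at $u=\beta$. Thus clipping to $[\rho,1+\rho]$ does not increase it. Since $\log(1+z)\geq z-z^2$ for $|z|\leq1/2$, we get
\begin{align*}
\Phi_\beta(u_{t+1})\leq\Phi_\beta(u_t)+\lambda(u_t-\beta)g_t+\beta\lambda^2g_t^2.
\end{align*}
Summing over the block gives
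\begin{align}
\E\sum_{t\in b}(\beta-u_t)g_t\leq\frac G\rho\Phi_\beta(\rho)+2\beta G.\label{eq:prod}
\end{align}

For $\beta=\rho$, the summand is $\ip{y_t-x_t}{\phi_t}$ and the right side is $2\rho G$. Adding the requests gives \eqref{eq:i1}.

For $\beta=1+\rho$, the summand is $\ip{y_t-p_t}{\phi_t}$, and
\begin{align*}
\Phi_{1+\rho}(\rho)=(1+\rho)\log\Big(1+\frac1\rho\Big)-1\leq\log\frac2\rho.
\end{align*}
We add \eqref{eq:prod}, the expectation of \eqref{eq:tr1} and the requests to obtain
\begin{align*}
\E[C_b-U_b]\leq\frac G\rho\log\frac2\rho+4G+\frac G\rho+\rho G\leq H,
\end{align*}
which is \eqref{eq:i2}.
\end{proof}
\end{lemma}

\subsection{Analysis of the Fund}

A layer that is always active spends $\epsilon n$ on exploration. With the fund, its net cost over the baseline is only $O(\rho\epsilon n)$.

\begin{lemma}\label{lem:safe}
We have
\begin{align*}
\E\sum_b(C_b-X_b)\leq14\rho\epsilon n.
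\end{align*}
\begin{proof}
By \eqref{eq:a1} and \eqref{eq:i1},
\begin{align*}
\E[C_b-X_b]\leq3\rho G+\E[\xi_b(5G-a_b)].
\end{align*}
The truncation at zero in \eqref{eq:fund} adds at most $5G$ to the fund, and it can act only when $F_b<5G$. Hence,
\begin{align*}
\xi_b(5G-a_b)\leq F_b-F_{b+1}+5G\,\xi_b\one\{F_b<5G\}.
\end{align*}
When $F_b<5G$, we have $\pi_b\leq\rho e^{5/7}$ because $H\geq7G$. The differences $F_b-F_{b+1}$ sum to at most $F_1=0$. There are $n/L$ blocks and $Gn/L=\epsilon n$, so the total is at most $(3+5e^{5/7})\rho\epsilon n\leq14\rho\epsilon n$.
\end{proof}
\end{lemma}

Nevertheless, the layer follows the competition almost as well as if it were always active, whatever the baseline is.

\begin{lemma}\label{lem:track}
We have
\begin{align*}
\E\sum_bC_b\leq\sum_{t=1}^nl_{t,s_t}+3GK+28\epsilon n+\frac{2H}{\rho}.
\end{align*}
\begin{proof}
Let $\mathcal F_b$ be the history before $\xi_b$ is drawn. By Lemma~\ref{lem:idle} and \eqref{eq:a3}, the expectation of $C_b-U_b$ in an idle block is at most
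\begin{align*}
\min(\Gamma_b+3\rho G,H)\leq3G+\min(\Gamma_b^+,H)\leq5G+\bar a_b.
\end{align*}
A block can be idle only if $\pi_b<1$. Together with \eqref{eq:a2}, this gives
\begin{align}
\E[C_b\mid\mathcal F_b]\leq U_b+5G+\one\{\pi_b<1\}\bar a_b.\label{eq:missed}
\end{align}

We bound the last term with the potential
\begin{align*}
\Psi_b\triangleq\frac H\rho e^{-F_b/H}.
\end{align*}
It does not change in an idle block. In an active block, $F_{b+1}\geq F_b+a_b-5G$. Since $e^{-z}\leq1-z/2$ and $e^z\leq1+2z$ on $[0,1]$, we then have
\begin{align*}
\Psi_{b+1}\leq\Psi_be^{-a_b/H}e^{5G/H}\leq\Psi_b\Big(1-\frac{a_b}{2H}+\frac{10G}{H}\Big).
\end{align*}
By \eqref{eq:pi}, the quantity $\pi_b\Psi_b/H$ is at most $1$, and it equals $1$ whenever $\pi_b<1$. Therefore,
\begin{align*}
\E[\Psi_{b+1}-\Psi_b\mid\mathcal F_b]&\leq\frac{\pi_b\Psi_b}{H}\Big(10G-\frac{\bar a_b}{2}\Big)\\
&\leq10G-\frac12\one\{\pi_b<1\}\bar a_b.
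\end{align*}
The potential is positive and $\Psi_1=H/\rho$, so
\begin{align*}
\E\sum_b\one\{\pi_b<1\}\bar a_b\leq\frac{2H}{\rho}+20\epsilon n.
\end{align*}
The claim follows by summing \eqref{eq:missed} and using $\sum_bK_b\leq K+n/L$.
\end{proof}
\end{lemma}

\subsection{Regret of the Stack}\label{sec:stack}

Let $n\geq8\delta W$ be a power of $8$. For layer $j$, we set
\begin{align}
L_j=\frac{n}{8^j},\qquad\rho_j=\Big(\frac25\Big)^j,\label{eq:schedule}
\end{align}
and we let $J$ be the largest index with $L_J\geq8\delta W$. Then
\begin{align*}
G_0=(\delta W)^{1/3}n^{2/3},\quad G_j=4^{-j}G_0,\quad\epsilon_jn=2^jG_0.
\end{align*}
The ratio $2/5$ is below $1/2$, which makes the costs in Lemma~\ref{lem:safe} summable. It is also above $1/\sqrt8$, which controls the last term in Lemma~\ref{lem:track}:
\begin{align}
\frac{H_j}{\rho_j}\leq\Big(\frac{25}{16}\Big)^j(7+j)G_0\leq7\cdot2^jG_0.\label{eq:Hj}
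\end{align}
Here, we used $\log(5/2)\leq1$ and $(32/25)^j\geq1+j/7$.

\begin{theorem}\label{thm:stack}
Let the losses lie in $[0,1]$. For every $K$ and every competition $S_n$ with $K$ pieces, the stack with the parameters \eqref{eq:schedule} satisfies
\begin{align*}
\E[R_{S_n}]\leq111\,(\delta WK)^{1/3}n^{2/3}.
\end{align*}
\begin{proof}
We first justify the use of the single layer analysis. Give each layer an independent source of randomness. It contains the coins of the layer and, for each $t$, a selection from $\mu_t$ together with its revealed set. When the layer is served, the game uses this pair. This construction does not change the law of the game.

Let $r^j_t$ indicate that one of the layers $0,\ldots,j-1$ makes a request at round $t$, and let $l^j_t=(1-r^j_t)l_t$. A zero loss vector always gives $\phi_t=0$. Hence, layer $j$ behaves exactly like a single layer with the losses $l^j_t$ whose requests are all served. These losses and the baselines $y^{j-1}_t$ are functions of the sources of the layers below $j$. After conditioning on those sources, Lemmas~\ref{lem:safe} and~\ref{lem:track} apply to layer $j$.

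Define
\begin{align*}
\mathcal L_j\triangleq\E\sum_{t=1}^n\big(r^{j+1}_t+\ip{y^j_t}{l^{j+1}_t}\big).
\end{align*}
The expected loss of the stack is at most $\mathcal L_J$. By considering the two values of $r^{j+1}_t$, we see that
\begin{align}
\mathcal L_j\leq\E\sum_{t=1}^nr^j_t+\E\sum_{t=1}^n\big(\ip{y^j_t}{l^j_t}+\chi^j_t\big).\label{eq:Lj}
\end{align}
The second sum is the total cost of layer $j$. Thus, for $j\geq1$, Lemma~\ref{lem:safe} gives
\begin{align}
\mathcal L_j\leq\mathcal L_{j-1}+14(4/5)^jG_0.\label{eq:up}
\end{align}
The first term in \eqref{eq:Lj} is at most $\sum_{i<j}\epsilon_in\leq2^jG_0$. Thus, for $j\geq0$, Lemma~\ref{lem:track}, \eqref{eq:Hj} and $l^j_t\leq l_t$ give
\begin{align}
\mathcal L_j\leq\sum_{t=1}^nl_{t,s_t}+\big(3K4^{-j}+43\cdot2^j\big)G_0.\label{eq:at}
\end{align}

Choose $j$ with $8^j\leq K<8^{j+1}$. If $j\leq J$, we use \eqref{eq:at} for layer $j$ and \eqref{eq:up} for the layers above it. Since $\sum_{i\geq1}14(4/5)^i=56$, we get
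\begin{align*}
\E[R_{S_n}]&\leq\big(3K4^{-j}+43\cdot2^j+56\big)G_0\\
&\leq(12+43+56)K^{1/3}G_0.
\end{align*}
If $j>J$, then $n<8\delta WK$, and $R_{S_n}\leq n\leq2K^{1/3}G_0$.
\end{proof}
\end{theorem}

\subsection{Removing the Loss Range}

We handle the unknown range by clipping to an observed range, a common device in online learning (see, e.g., \cite{cutkosky}). The clipping error is charged to the growth of that range, in the spirit of the analysis of the observed minimum in \cite{source}.

An \emph{epoch} has a length $n$ that is a power of $8$. If $n<8\delta W$, we select expert $1$ throughout. Otherwise, we proceed as follows.
\begin{itemize}
\item Each round is independently a \emph{calibration round} with probability $\epsilon_0=(\delta W/n)^{1/3}$. In such a round, we draw $i_t$ from $\mu_t$. Let $\hat B$ and $\hat A$ be the smallest and largest losses revealed so far in the calibration rounds of the epoch.
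\item We keep a working interval $I$, which is initially empty. When a calibration round reveals a loss outside $I$, we update $\hat B$ and $\hat A$, set $I=[2\hat B-\hat A,\,2\hat A-\hat B]$, and begin a new \emph{phase} at the next round.
\item While $I$ is empty or a point, we select expert $1$ outside the calibration rounds, and we define $\tilde l_t=0$.
\item In a phase with $|I|>0$, we run a new stack with horizon $n$ on losses $\tilde l_t$. In a calibration round, $\tilde l_t=0$, so the stack needs no feedback. In any other round, we make the selection of the stack, and $\tilde l_{t,m}$ is obtained by clipping $l_{t,m}$ to $I$ and applying the increasing affine map from $I$ onto $[0,1]$.
\end{itemize}

\begin{lemma}\label{lem:range}
On any initial segment of an epoch of length $n$, the expected regret against a competition with $K$ pieces is at most
\begin{align*}
669\,D(\delta WK)^{1/3}n^{2/3}.
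\end{align*}
\begin{proof}
If $n<8\delta W$, the trivial bound $Dn$ suffices. Assume that $n\geq8\delta W$. Let $I_t,\hat A_t,\hat B_t$ denote the values at the start of round $t$. Given the past, any specified loss of round $t$ is revealed by calibration with probability at least $\epsilon_0/\delta$. Note that $\delta/\epsilon_0\leq G_0$ by \eqref{eq:ident}.

The expected number of calibration rounds is at most $G_0$, and that of rounds with $I_t=\emptyset$ is at most $\delta/\epsilon_0$. Together, these rounds contribute at most $2DG_0$, and $\tilde l_t=0$ in all of them.

Whenever $I_t\neq\emptyset$, we have $[\hat B_t,\hat A_t]\subseteq I_t$, and we define
\begin{align*}
d_t=\big(\max_ml_{t,m}-\hat A_t\big)^++\big(\hat B_t-\min_ml_{t,m}\big)^+.
\end{align*}
In each of the remaining rounds, we then have
\begin{align}
l_{t,i_t}-l_{t,s_t}\leq|I_t|(\tilde l_{t,i_t}-\tilde l_{t,s_t})+d_t.\label{eq:clip}
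\end{align}
Given the past, the expected increase of $\hat A-\hat B$ at round $t$ is at least $(\epsilon_0/\delta)d_t$. Its total increase is at most $D$. Hence, $\E\sum_td_t\leq D\delta/\epsilon_0\leq DG_0$.

For the first term in \eqref{eq:clip}, give the calibration its own source of randomness, as in Theorem~\ref{thm:stack}, and condition on it. The phases and the losses $\tilde l_t$ are then fixed. Pad each phase, cut at the end of the initial segment, with zero losses up to length $n$, and extend the last piece of the competition. This changes neither the selections nor the regret in the phase. By Theorem~\ref{thm:stack}, a phase contributes at most $111K^{1/3}G_0|I|$. Every working interval has length at most $3D$, and each new one is at least twice as long as the previous one. Their lengths therefore sum to at most $6D$. The total is at most $(666K^{1/3}+3)DG_0$.
\end{proof}
\end{lemma}

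\subsection{Expected Regret Bound}

Our final algorithm runs consecutive epochs of lengths $1,8,8^2,\ldots$, starting afresh in each.

\begin{theorem}\label{thm:main}
For all $T$ and $K$, and for every competition $S_T$ with $K$ pieces, our algorithm satisfies
\begin{align*}
\E[R_{S_T}]\leq3300\,D\,(\delta WK)^{1/3}T^{2/3}.
\end{align*}
It does not use $K$, $T$, $A$ or $B$. The law of its selections is unchanged when an increasing affine map is applied to all losses.
\begin{proof}
If round $T$ lies in the epoch of length $8^h$, then $8^h\leq7T$. The restriction of $S_T$ to each epoch has $K$ pieces. We add the bounds of Lemma~\ref{lem:range} and use
\begin{align*}
669\sum_{i=0}^h4^i\leq892\,(7T)^{2/3}\leq3300\,T^{2/3}.
\end{align*}
An increasing affine map of the losses acts in the same way on $\hat A$, $\hat B$ and $I$. It thus preserves the phases and the losses $\tilde l_t$, which proves the invariance.
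\end{proof}
\end{theorem}

We have not optimized the constant. We now specialize to the setting of \cite{source}. There, a competition is read from a path $\Lambda_T$ of a given Markov chain. Its complexity $W(\Lambda_T)$ is at least $-\log\mathcal T(\Lambda_T)$, where $\mathcal T$ is the probability of the path.

\begin{corollary}\label{cor:general}
Assume \eqref{eq:rows} and fix $W\geq1$. There is one algorithm such that, for all $K$ and $T$,
\begin{align*}
\E[R_{S_T}]=O\big(D(MWK)^{1/3}T^{2/3}\big)
\end{align*}
whenever $S_T$ agrees with a competition of complexity at most $W$ on each of $K$ intervals that partition the game.
\begin{proof}
The finite paths with probability at least $e^{-W}$ form a tree. Paths that are not prefixes of one another have total probability at most $1$. Hence, the tree has at most $e^W$ maximal branches, finite or infinite. Let $\mathcal C$ consist of their expert sequences, with the finite ones extended arbitrarily. Every competition of complexity at most $W$ is a prefix of a member of $\mathcal C$. We apply Theorem~\ref{thm:main} with $\delta=M$.
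\end{proof}
\end{corollary}

\begin{corollary}\label{cor:switch}
Assume \eqref{eq:rows}. There is an algorithm that is given only $M$ and satisfies
\begin{align*}
\E[R_{S_T}]=O\big(D(KM\log M)^{1/3}T^{2/3}\big)
\end{align*}
for all $K$ and $T$ and every $S_T$ with fewer than $K$ switches.
\begin{proof}
We apply Theorem~\ref{thm:main} to the constant sequences, with $W=\max(1,\log M)$ and $\delta=M$.
\end{proof}
\end{corollary}

\begin{remark}
The case $K=1$ does not need oblivious losses. Suppose that $l_t$ may depend on the earlier rounds. The bounds \eqref{eq:a1}, \eqref{eq:a2}, \eqref{eq:i1} and Lemma~\ref{lem:safe} use only pathwise inequalities and conditional moments, so they remain valid. Layer $0$ is a single active block, so \eqref{eq:a2} gives \eqref{eq:at} in expectation for $j=0$. In Lemma~\ref{lem:range}, we condition on the past at the start of each phase instead of on the calibration source.
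\end{remark}

\begin{remark}
Round $t$ uses $O(\log t)$ layers, each taking $O(M+N\log N)$ time. The algorithm of Corollary~\ref{cor:switch} is therefore efficient. In Corollary~\ref{cor:general}, $N$ can be as large as $e^W$, and we do not claim an implementation by equivalence classes like that of \cite{source}.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

Both lower bounds use the following feedback. There are $q\leq M/2$ \emph{quiet} experts, whose selection reveals nothing. Selecting any of the other $M-q$ experts, which we call \emph{revealing}, shows all losses with probability $1/(M-q)\leq2/M$ and nothing otherwise. This feedback satisfies \eqref{eq:rows}.

We first show that Theorem~\ref{thm:main} has the optimal order in $M$, $W$, $K$ and $T$. The argument extends the label efficient lower bound of \cite{label} to many independent copies.

\begin{theorem}\label{thm:lower}
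Let $M\geq4$, $q=\lfloor M/2\rfloor$ and $r\geq1$. Let $\mathcal C$ consist of the $N=q^r$ sequences of quiet experts with period $r$. For all $K$ and $T$ and every algorithm, there are losses in $[0,1]$ and a competition with $K$ pieces such that
\begin{align*}
\E[R_{S_T}]\geq\frac1{80}\min\big(T,(MK\log N)^{1/3}T^{2/3}\big).
\end{align*}
\begin{proof}
Let $k=\min(T,Kr)$ and $n=\lfloor T/k\rfloor$, so that $kn\geq T/2$. Cut the first $kn$ rounds into at most $K$ intervals of length $rn$, where the last may be shorter if $T<Kr$. Splitting each interval by residues modulo $r$ gives $k$ cells of $n$ rounds each. All later losses are zero. Set
\begin{align*}
\Delta=\frac15\min\Big(1,\Big(\frac{Mk\log q}{T}\Big)^{1/3}\Big).
\end{align*}
The claimed bound equals $\Delta T/16$.

Draw an independent uniform quiet expert $\theta_c$ for each cell $c$. In that cell, the quiet experts have independent Bernoulli losses with mean $1/2$, except that $\theta_c$ has mean $1/2-\Delta$. The revealing experts have loss $1$. The competition that selects $\theta_c$ in cell $c$ has $K$ pieces. If $Q$ counts the revealing selections in the cells, the average regret is
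\begin{align}
\frac12\E Q+\Delta\sum_c\sum_{t\in c}\Prob(i_t\neq\theta_c).\label{eq:bayes}
\end{align}
We may assume that $\E Q\leq\Delta T$, since otherwise the first term suffices.

Let $\mathcal H$ be the history of the learner and let $\mathrm I$ denote mutual information. Given $\theta$, a revealed vector of quiet losses has relative entropy at most $4\Delta^2$ with respect to fair coins. The independence of the $\theta_c$ and the chain rule give
\begin{align*}
\sum_c\mathrm I(\theta_c;\mathcal H)\leq\mathrm I(\theta;\mathcal H)\leq\frac{8\Delta^2}{M}\E Q\leq\frac{k\log q}{12}.
\end{align*}
Thus at least $k/2$ cells have $\mathrm I(\theta_c;\mathcal H)<\frac16\log q$. If $\Prob(i_t=\theta_c)\geq3/4$ for some $t$, then data processing gives
\begin{align*}
\mathrm I(\theta_c;\mathcal H)\geq\frac34\log\frac{3q}4+\frac14\log\frac{q}{4(q-1)}\geq\frac{\log q}{6}.
\end{align*}
For the last step, the middle expression exceeds $0.13$ when $q=2$, and it exceeds $\frac34\log q-0.57$ when $q\geq3$. In those $k/2$ cells, every round therefore has $\Prob(i_t\neq\theta_c)\geq1/4$. Hence, \eqref{eq:bayes} is at least $\Delta kn/8\geq\Delta T/16$. Some realization of $\theta$ and the losses attains at least this average.
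\end{proof}
\end{theorem}

The case $r=1$ matches Corollary~\ref{cor:switch}. This optimality is over the whole model \eqref{eq:rows}. For particular feedback, such as bandit feedback, smaller rates are possible \cite{auer,zhang}.

It is natural to ask for adaptation to $\log N$ over arbitrary nested classes, and not only to $K$. The next result rules this out. It is an analogue, for our feedback and oblivious losses, of the model selection lower bounds in \cite{marinov}.

\begin{theorem}\label{thm:nested}
Let $M\geq6$, $q=3$ and $N\geq81T^2$. Suppose that
\begin{align*}
0<R\leq R'\triangleq\frac{T}{192}\min\Big(1,\sqrt{\frac{M\log N}{R}}\Big).
\end{align*}
There is a class $\mathcal C$ of at most $N$ sequences with the following property. If an algorithm has expected regret at most $R$ against the fixed expert $3$ for all losses in $[0,1]$, then for some such losses it has expected regret at least $R'$ against a member of $\mathcal C$.
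\begin{proof}
Let $\Delta=16R'/T\leq1/12$. For independent signs $Y_t\in\{-1,1\}$, the quiet experts have the losses
\begin{align*}
l_{t,1}=\frac{1-Y_t}2,\quad l_{t,2}=\frac{1+Y_t}2,\quad l_{t,3}=\frac{1-\Delta}2,
\end{align*}
and the revealing experts have loss $1$. Under $\Prob_0$, the signs are uniform. For $\sigma\in\{-1,1\}^T$, they have means $2\Delta\sigma_t$ under $\Prob_\sigma$. Let $c^\sigma$ select expert $1$ when $\sigma_t=1$ and expert $2$ otherwise. If $\mathcal O$ is the set of rounds whose losses are revealed, the likelihood ratio of the learner's history under $\Prob_\sigma$ and $\Prob_0$ is
\begin{align*}
Z_\sigma=\prod_{t\in\mathcal O}(1+2\Delta\sigma_tY_t).
\end{align*}

We first choose the class. Fix a set $\mathcal O$ with $|\mathcal O|\leq16R/M$ and the signs on it. For a uniform $\sigma$, we have $Z_\sigma\geq0$, $\E Z_\sigma=1$ and
\begin{align*}
\E Z_\sigma^2=(1+4\Delta^2)^{|\mathcal O|}\leq e^{64\Delta^2R/M}\leq\sqrt N.
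\end{align*}
Hence, $\E e^{-zZ_\sigma}\leq\exp(-z+z^2\sqrt N/2)$ for $z\geq0$. Draw $\sigma^1,\ldots,\sigma^N$ independently. Chernoff's bound with $z=1/(2\sqrt N)$ shows that
\begin{align}
\frac1N\sum_{i=1}^NZ_{\sigma^i}\geq\frac12\label{eq:code}
\end{align}
fails with probability at most $e^{-\sqrt N/8}<3^{-T}$. There are at most $3^T$ choices of $\mathcal O$ and its signs. We can thus fix $\sigma^1,\ldots,\sigma^N$ such that \eqref{eq:code} holds whenever $|\mathcal O|\leq16R/M$. Let $\mathcal C=\{c^{\sigma^1},\ldots,c^{\sigma^N}\}$.

Now consider an algorithm as in the statement. Let $Q$ count its revealing selections and let $Q'$ count its selections of the experts $1$ and $2$. Under $\Prob_0$, its guarantee implies that $\frac12\E Q+\frac\Delta2\E Q'\leq R$. Hence, $\E|\mathcal O|\leq4R/M$ and $\E Q'\leq T/8$. By Markov's inequality, the event
\begin{align*}
\mathcal E=\{|\mathcal O|\leq16R/M,\ Q'\leq T/2\}
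\end{align*}
has $\Prob_0(\mathcal E)\geq1/2$. By \eqref{eq:code}, we have $\Prob_\sigma(\mathcal E)\geq1/4$ for some $\sigma=\sigma^i$. Under $\Prob_\sigma$, the sequence $c^\sigma$ has the smallest mean loss in every round, and every expert other than $1$ and $2$ is worse by at least $\Delta/2$. The expected regret against $c^\sigma$ is therefore at least $\frac14\cdot\frac T2\cdot\frac\Delta2=R'$. Some realization of the losses attains at least this average.
\end{proof}
\end{theorem}

\begin{remark}
Fix $M$ and let $\log N$ have order $\sqrt T$. An algorithm tuned for $\mathcal C$ has regret $O(T^{5/6})$. By Theorem~\ref{thm:nested}, keeping the regret $O(T^{2/3})$ against one fixed expert raises this to $\Omega(T^{11/12})$. Thus the adaptation in Theorem~\ref{thm:main} relies on the structure of the pieces, and not just on the number of competitions.
\end{remark}

\section{Conclusion}

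We have constructed a translation and scale invariant online algorithm for expert advice under partial bandit feedback. Against an oblivious adversary, its expected regret is $O(D(MWK)^{1/3}T^{2/3})$ simultaneously for all numbers of pieces $K$. This matches the lower bound for algorithms that know $K$, so adaptation to the number of switches costs only a constant factor. Adaptation to arbitrary nested classes, in contrast, can cost a power of $T$. It remains open whether $K^{1/3}T^{2/3}$ can be replaced by $\sum_iT_i^{2/3}$, where $T_i$ are the lengths of the pieces.

\end{document}
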